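# The Price of the Value Function: Nearly Tight Complexity of Bilevel Optimization with a Convex Inner Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems with multiple inner minima are often solved by constraining the inner gap $g(x,y)-\min_{y'}g(x,y')$. Sow, Ji, Guan and Liang proved an $\tilde O(\epsilon^{-1/2})$ bound when the outer function is strongly convex and a regularized version of this constraint is convex, with constants that depend on the regularization. We determine what is possible without such constants.

We consider smooth problems on compact convex sets in which the outer function and the inner gap are jointly convex, and $g$ becomes convex after adding a quadratic in $x$. Let $\kappa$ be the quadratic growth condition number of the inner problem, at least an absolute constant and possibly infinite. Up to logarithmic factors, the dimension-free complexity of making both the outer error and the inner gap at most $\epsilon$ is
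$$\min\{\kappa^{1/2}\epsilon^{-1/2},\ \kappa^{1/6}\epsilon^{-2/3},\ \epsilon^{-1}\}.$$
The lower bound holds for all randomized algorithms with bounded queries, and a deterministic primal-dual method attains it. We also show that the convexity assumption of Sow et al. forces the regularized inner solution to be independent of $x$. Under that assumption, with regularization $\alpha\le\epsilon$ and relaxation $\delta\le\epsilon$, the complexity is $\tilde\Theta(\min\{\alpha^{-1/2},\epsilon^{-1}\})$.

## 1 Introduction

Hyperparameter tuning, meta-learning and data reweighting all choose one variable while a second variable solves its own optimization problem. This leads to the bilevel problem
$$\min_{x\in\mathcal X,\ y\in\mathcal S_x}f(x,y),\qquad \mathcal S_x=\arg\min_{y\in\mathcal Y}g(x,y). \tag{1}$$
If $\mathcal S_x$ has several elements, implicit differentiation is unavailable. A standard alternative [20] sets $g^*(x)=\min_{y\in\mathcal Y}g(x,y)$ and imposes $h\le 0$, where $h(x,y)=g(x,y)-g^*(x)$ is the *inner gap*.

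Sow et al. [1] regularize $g^*$ with a parameter $\alpha$, relax the constraint by $\delta$, and apply a primal-dual method called PDBO. If $f$ is strongly convex and the resulting constraint is convex, PDBO needs $\tilde O(\epsilon^{-1/2})$ gradients. This looks like the rate of smooth single-level convex optimization. However, the hidden factors grow with $1/\alpha$ and $1/\delta$, and both parameters must tend to zero to recover (1). When there is no variable $x$, the value $g^*$ is a single number and $\tilde O(\epsilon^{-1/2})$ is attainable without such factors [2]. In general, $g^*$ is an unknown function.

*This paper asks how many gradients that unknown function costs when the reformulated problem is convex.*

### 1.1 Our Contributions

The following results use the smoothness and weak convexity condition of [1], imposed on the whole space (Assumption 1). The first two also assume that $f$ and $h$ are convex.

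**Lower bound.** For $\delta\le\epsilon$ and $\kappa$ above an absolute constant, every randomized algorithm with bounded queries needs the following number of queries, up to a constant factor (Theorem 1).

| Inner condition number | Queries |
|---|---|
| $\kappa\le\epsilon^{-1/2}$ | $\kappa^{1/2}\epsilon^{-1/2}$ |
| $\epsilon^{-1/2}\le\kappa\le\epsilon^{-2}$ | $\kappa^{1/6}\epsilon^{-2/3}$ |
| $\kappa\ge\epsilon^{-2}$, or no growth condition | $\epsilon^{-1}$ |

The hard outer function is the squared distance to a known point. The construction hides the descent directions of the convex function $h$ inside $g^*$, so that they cancel in $\nabla g$ until a long inner computation has been completed.

**Matching algorithm.** A deterministic primal-dual method attains all three bounds up to logarithms, for every $\delta\ge0$ (Theorem 2). Thus one accelerated inner solve per accelerated outer step is nearly optimal for $\kappa\le\epsilon^{-1/2}$, and can be improved beyond that range.

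**The regularized problem.** The convexity assumption of [1] forces a constant regularized inner solution (Proposition 1). Even under that assumption, for $\alpha,\delta\le\epsilon$, the complexity is $\tilde\Theta(\min\{\alpha^{-1/2},\epsilon^{-1}\})$ (Theorem 3). Hence no algorithm achieves $\tilde O(\epsilon^{-1/2})$ uniformly in $\alpha$ and $\delta$.

### 1.2 Related Works

**Value function methods.** Besides [1], approximate KKT guarantees without a unique inner minimizer are given by Lu and Mei [7] and Alcantara et al. [8]. Xiao and Chen [9] prove global convergence under Polyak–Łojasiewicz conditions on a penalized objective. For convex problems without $x$, Zhang et al. [2] prove the complexity $\tilde\Theta(\epsilon^{-1/2})$ under the accuracy criterion used here; see also [3]. To our knowledge, $\Omega(\epsilon^{-1/2})$ was the best lower bound available for our class.

**Lower bounds for bilevel optimization.** Ji and Liang [4] and Chen, Ji and Zhang [5] study convex hyper-objectives with strongly convex inner problems. The latter obtain $\Omega(\kappa^{3/2}\epsilon^{-1/2})$. Chen, Xu and Zhang [6] prove intractability without strong convexity. These results measure accuracy through the hyper-objective, which evaluates $f$ at an exact inner solution. They do not transfer to the criterion of [1, 2], for which Theorem 2 gives a bound uniform in $\kappa$.

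**Techniques we borrow.** The lower bound uses Nesterov's chain [10], the zero-chain framework [11], flat regions against randomized algorithms [12], and the nesting of chains [13, 5]. Its outer domain is a treeplex in the sense of [14]. The algorithm combines ideas from accelerated proximal extragradient [15], contracting proximal steps [16], gradient sliding [17] and bisection on a multiplier [18]. Its warm starts are indexed as in a Fenwick tree [19].

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^d$ be compact and convex. Write $z=(x,y)$ and $[s]_+=\max\{s,0\}$, and let $\mathcal Z=\mathcal X\times\mathcal Y$ have diameter at most $D$.

**Assumption 1.** *The functions $f,g:\mathbb R^{p+d}\to\mathbb R$ have $\rho$-Lipschitz gradients, and $g(x,y)+\frac\rho2\|x\|^2$ is convex.*

This is Assumption 1 of [1], except that [1] requires it only on $\mathcal Z$. The problem analyzed there is
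$$\min_{z\in\mathcal Z}f(z)\quad\text{s.t.}\quad\tilde h(z):=g(z)-\tilde g^*(x)-\delta\le0, \tag{2}$$
where $\tilde g=g+\frac\alpha2\|y\|^2$ and $\tilde g^*(x)=\min_{y\in\mathcal Y}\tilde g(x,y)$. Theorem 1 of [1] assumes that $\tilde h$ is convex, which is very restrictive.

**Proposition 1.** *Suppose Assumption 1 holds, $\alpha>0$, and $\tilde h$ is convex on $\mathcal Z$. Then the minimizer of $\tilde g(x,\cdot)$ over $\mathcal Y$ is the same for all $x\in\mathcal X$.*

We therefore first study the case $\alpha=0$, and return to (2) in Section 5.

**Assumption 2.** *The functions $f$ and $h=g-g^*$ are convex on $\mathcal Z$.*

This allows $\mathcal S_x$ to move with $x$. For example, the test problem of [1] has $g=\frac12y_1^2-xy_1$ and $h=\frac12(y_1-x)^2$. Also, if $\tilde h$ is convex, then so is the gap $\tilde g-\tilde g^*$.

**Assumption 3.** *For some $\kappa\in[1,\infty]$, we have $h(x,y)\ge\frac{\rho}{2\kappa}\operatorname{dist}^2(y,\mathcal S_x)$ on $\mathcal Z$.*

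This condition permits multiple inner minima and is vacuous for $\kappa=\infty$.

**Definition 1.** *For $\delta\ge0$, consider*
$$f^*=\min\{f(z):z\in\mathcal Z,\ h(z)\le\delta\}. \tag{3}$$
*An $\epsilon$-solution of (2) or (3) is a point of $\mathcal Z$ whose objective exceeds the optimal value by at most $\epsilon$ and which violates the constraint by at most $\epsilon$.*

For $\delta=0$, problem (3) is (1). Sow et al. also bound the distance to the optimizer, which we do not require.

An algorithm knows $\mathcal X$, $\mathcal Y$ and the problem constants. A *query* at $z$ returns the values and gradients of $f$ and $g$ at $z$. An algorithm is *$B$-bounded* if, for every history and random seed, its queries and output have norm at most $B$.

All theorems are stated for $\rho=D=1$. In general, divide $\epsilon$ and $\delta$ by $\rho D^2$, and $\alpha$ by $\rho$. Let $V\ge1$ bound the oscillations of $f$ and $g$ on $\mathcal Z$. The notation $\tilde O$ hides only absolute constants and powers of $\log(V/\epsilon)$. Finally, set
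$$\mathsf C(\kappa,\epsilon)=\min\{\kappa^{1/2}\epsilon^{-1/2},\ \kappa^{1/6}\epsilon^{-2/3},\ \epsilon^{-1}\}.$$

## 3 Lower Bound

### 3.1 The Hard Instance

Fix integers $n\ge2$, $T\ge1$ and $M\ge2$, and put
$$\tau=\min\Big\{1,\frac{\sqrt T}{n}\Big\},\quad\omega=\frac{\tau^2}{T},\quad\xi=\frac1{32T},\quad\eta=\frac{\xi^2}{14n},\quad\sigma=\xi+2n\eta.$$
Note that $1/n\le\tau\le1$, $\omega n^2\le1$ and $\sigma\le2\xi$. Let $\gamma_0=1/\tau$ and $\gamma_1=\dots=\gamma_n=n$, so that $\sum_j1/\gamma_j\le2$.

**One link.** A link joins two outer scalars $u,v$ through an inner vector $w\in\mathbb R^n$. With an auxiliary scalar $q$, define
$$\begin{aligned}
\ell_0&=u-\sigma-q, &\ell_1&=q+\xi u-w_1-2\eta,\\
\ell_j&=w_{j-1}-w_j-2\eta\quad(2\le j\le n),\qquad &m(u,v)&=u-\xi-(1+1/\tau)v.
\end{aligned}$$
With two more scalars $r,s$, define the residuals
$$e_0=[\ell_0-r+s/\gamma_0]_+,\qquad e_j=[\ell_j+s/\gamma_j]_+\ \ (1\le j\le n),\qquad e_*=[m+r/\tau-s]_+.$$
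The link function is
$$\Psi(u,v,w)=\min_{q,r,s\ge0}\ \frac12\Big(e_*^2+\sum_{j=0}^n\gamma_je_j^2\Big). \tag{4}$$

**The domains.** Take a complete $M$-ary tree of depth $T$. The vector $x$ has one coordinate for each non-root node, and the root carries the constant $1/\sqrt T$. Let $\mathcal X$ consist of all $x\ge0$ for which the value at each internal node equals the sum over its children. Each level sums to $1/\sqrt T$, so $\|x\|\le1$. Let
$$\mathcal Y=\{y\in\mathbb R_+^{T\times n\times M}:\|y\|\le16\}.$$
Points of $\mathcal Z$ are nonnegative and satisfy $\|z\|^2\le257$, so $\mathcal Z$ has diameter at most $23$.

**The objectives.** An instance is specified by a hidden root-to-leaf path $\pi_1,\dots,\pi_T$ and hidden indices $I(i,j)\in\{1,\dots,M\}$. Set
$$u_0=1,\qquad u_i=\sqrt T\,x_{\pi_i},\qquad w^i_j=\frac{y_{i,j,I(i,j)}}{\sqrt{\omega n}}.$$
On $\mathcal X$ we have $1=u_0\ge u_1\ge\dots\ge u_T\ge0$. Define
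$$H(z)=\omega\sum_{i=1}^T\Psi(u_{i-1},u_i,w^i),\qquad\phi(x)=\frac\omega2\sum_{i=1}^T[m(u_{i-1},u_i)]_+^2,\qquad g=H-\phi,$$
$$f(z)=\frac{27}{2}\|z\|^2+10^5\,W(z),\qquad W(z)=\frac1{\sqrt{\omega n}}\sum_{i=1}^T\sum_{k=1}^My_{i,1,k}.$$
The function $f$ does not depend on the hidden data.

The idea is as follows. We will show that $g^*=-\phi$, so the inner gap is the convex function $H$. The outer function keeps each $w_1^i$ small, and then a small gap requires $u_T$ to be large. While $v$ and $w_n$ are near zero, the minimum in (4) has $r=s=0$. In that region $\Psi$ depends on $v$ only through $\frac12[m]_+^2$, which $\phi$ removes. An algorithm must therefore discover all $n$ inner coordinates of a link before it sees the next node of the path.

### 3.2 Complexity Lower Bound

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\in[\kappa_0,\infty]$, $0<\epsilon\le c$, $0\le\delta\le\epsilon$ and $B\ge1$. There exist a domain $\mathcal Z$ inside the unit ball, a function $f(z)=\frac12\|z-z^\circ\|^2$, and a finite family of inner functions such that:*

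1. *Every member satisfies Assumptions 1–3 with $\rho=D=1$ and $V\le(B/\epsilon)^{O(1)}$.*
2. *For every randomized $B$-bounded algorithm making at most $c\,\mathsf C(\kappa,\epsilon)$ queries, there is a member on which it returns an $\epsilon$-solution of (3) with probability at most $1/10$.*

*If $\kappa=\infty$, then $\mathcal X$ is a scaled probability simplex and $p+d\le(B/\epsilon)^{O(1)}$.*

The proof is in Appendix B. For finite $\kappa$, the dimension can be exponential in a power of $1/\epsilon$.

## 4 A Matching Primal-Dual Algorithm

### 4.1 Algorithm Design

We bisect on a dual variable $\lambda\in[0,1]$. For each trial value we minimize the normalized Lagrangian
$$F=(1-\lambda)f+\lambda(h-\delta).$$
Given an approximate inner solution $\hat y$ at $x$, we estimate $\nabla F(z)$ as in [1], by
$$G(z,\hat y)=(1-\lambda)\nabla f(z)+\lambda\big(\nabla g(z)-(\nabla_xg(x,\hat y),0)\big).$$
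Fix a tolerance $\epsilon_0$. An *accurate solve* at $x$ returns $\hat y\in\mathcal Y$ with $h(x,\hat y)\le\epsilon_0^2/8$.

The method has $T$ stages, each ending with an accurate solve. Within a stage, the iterates move by small convex combinations. Because $h$ is convex, earlier inner solutions then confine the next inner search to a small copy of $\mathcal Y$. Set
$$a=\frac1{\epsilon_0T^2},\quad a_t=at,\quad A_t=\sum_{i=1}^ta_i,\quad\theta_t=\frac{a_t}{A_t}=\frac2{t+1},\quad\zeta=\epsilon_0\sqrt T,\quad\beta=\frac1{1+4a}.$$
Given a proximal center $b_{t-1}$, define
$$\Gamma_t(w,G)=\max_{v\in\mathcal Z}\Big\{a_t\langle G,w-v\rangle+\tfrac12\|w-b_{t-1}\|^2-\tfrac12\|v-b_{t-1}\|^2\Big\}. \tag{5}$$
The maximizer is the projection $\Pi_{\mathcal Z}(b_{t-1}-a_tG)$.

**Algorithm 1 (minimizing $F$).** Choose $z_0=b_0\in\mathcal Z$ and obtain $\bar y_0$ by an accurate solve at $x_0$. For $t=1,\dots,T$:

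1. Set $w=z_{t-1}$.
2. Set $z=(1-\theta_t)z_{t-1}+\theta_tw$. Compute $\hat G$ with $\|\hat G-\nabla F(z)\|\le\zeta$.
3. If $\Gamma_t(w,\hat G)>8a_t^2\zeta^2$, replace $w$ by $(1-\beta)w+\beta\,\Pi_{\mathcal Z}(b_{t-1}-a_t\hat G)$ and return to step 2.
4. Set $z_t=z$ and obtain $\bar y_t$ by an accurate solve at $x_t$. Set $\bar G_t=G(z_t,\bar y_t)$ and $b_t=\Pi_{\mathcal Z}(b_{t-1}-a_t\bar G_t)$.

Output $z_T$.

Step 2 uses accurate solves if $\kappa<\epsilon_0^{-1/2}$, and the warm starts of Lemma 5 otherwise.

### 4.2 Convergence Rate

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\rho=D=1$. For every $\delta\ge0$ and $0<\epsilon\le1/2$, Algorithm 1 with suitable $\epsilon_0,T$ and bisection on $\lambda$ returns an $\epsilon$-solution of (3). It is deterministic and makes $\tilde O(\mathsf C(\kappa,\epsilon))$ queries, all in $\mathcal Z$.*

Theorems 1 and 2 match up to logarithms when $\delta\le\epsilon$ and $\kappa\ge\kappa_0$. For example, $\kappa=1/\epsilon$ gives complexity $\tilde\Theta(\epsilon^{-5/6})$. The proof, in Appendix C, also shows that $\tilde O(\epsilon^{-1/2})$ queries suffice if the oracle supplies $g^*$ and $\nabla g^*$. The additional cost is therefore due to the unknown value function.

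## 5 The Regularized Problem

Under the convexity assumption of [1], Proposition 1 shows that one sufficiently precise inner solve serves every $x$. That single solve can still dominate the cost.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $0<\alpha,\delta\le\epsilon\le c$. Consider problems (2) that satisfy Assumption 1 with $\rho=D=1$, have $0\in\mathcal Y$, and have $f$ and $\tilde h$ convex on $\mathcal Z$.*

1. *A deterministic algorithm finds an $\epsilon$-solution with $\tilde O(\min\{\alpha^{-1/2},\epsilon^{-1}\})$ queries.*
2. *For each $B\ge1$, any randomized $B$-bounded algorithm that succeeds with probability above $1/10$ on every such problem needs at least $c\min\{\alpha^{-1/2},\epsilon^{-1}\}$ queries. This holds even for $1$-strongly convex $f$ and $V\le(B/\epsilon)^{O(1)}$.*

The instances in part 2 satisfy both assumptions of Theorem 1 of [1]. That theorem treats $\alpha$ and $\delta$ as fixed, so there is no contradiction.

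## 6 Conclusion

Convexity of the value function reformulation does not make a bilevel problem as easy as a smooth single-level convex problem. Under Assumptions 1–3 the complexity has three regimes, and it is $\tilde\Theta(1/\epsilon)$ without a growth condition.

Our hard instances use a simplex or a treeplex for $\mathcal X$ and have multiple inner minima. We do not know whether the same lower bounds hold when $\mathcal X$ is a Euclidean ball, or when quadratic growth is strengthened to strong convexity.

# Supplementary Materials

## A Proof of Proposition 1

For all $(x,y)\in\mathcal Z$ we have $\tilde h(x,y)+\delta\ge-\frac\alpha2\|y\|^2$, with equality when $y$ minimizes $\tilde g(x,\cdot)$. Let $y_0,y_1$ be the minimizers at $x_0,x_1$. Convexity at the midpoint of $(x_0,y_0)$ and $(x_1,y_1)$ gives
$$-\frac\alpha2\Big\|\frac{y_0+y_1}2\Big\|^2\le-\frac\alpha4\big(\|y_0\|^2+\|y_1\|^2\big).$$
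This is equivalent to $\|y_0-y_1\|^2\le0$. ∎

## B Proof of Theorem 1

### B.1 Supporting Lemmas

Let $\mathbf a=(m,\sqrt{\gamma_0}\ell_0,\dots,\sqrt{\gamma_n}\ell_n)$, evaluated at $q=0$. This vector is affine in $(u,v,w)$. The variables $q,r,s$ shift it along three fixed directions. Hence
$$\Psi=\tfrac12\operatorname{dist}^2(\mathbf a,\mathcal K), \tag{6}$$
where $\mathcal K$ is the cone generated by the nonpositive orthant and the negatives of those directions. This cone is finitely generated, so it is closed and convex. In particular, the minimum in (4) is attained.

**Lemma 1.** *Let $P(u,w)=\min_{q\ge0}\frac12\sum_{j=0}^n\gamma_j[\ell_j]_+^2$.*

*(a) If $|v|\le\eta$ and $|w_n|\le\eta$, then $\Psi(u,v,w)=P(u,w)+\frac12[m(u,v)]_+^2$.*

*(b) If $0\le v\le u\le1$ and $w_j=\xi+(2+j/n)(u-v)$ for all $j$, then $\Psi(u,v,w)=0$.*

*(c) For every $(u,v,w)$ there is $w'\ge w$ with $\Psi(u,v,w')=0$ and $\|w'-w\|^2\le12n\,\Psi(u,v,w)$.*

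*(d) If $0\le v\le u$, then $u-v\le w_1+4\xi+\sqrt{6\tau\Psi(u,v,w)}$.*

*Proof.* (a) Fix $q\ge0$. The objective in (4) is convex and differentiable in $(r,s)$. Its partial derivatives at $(0,0)$ are
$$\partial_r=\frac{[m]_+-[\ell_0]_+}{\tau},\qquad\partial_s=\sum_{j=0}^n[\ell_j]_+-[m]_+.$$
It suffices to show that both are nonnegative. Since $1/\tau\le n$, we have $|m-(u-\xi)|\le2n\eta$. Thus $m\ge u-\sigma\ge\ell_0$, which gives $\partial_r\ge0$.

If $m\le0$, then $\partial_s\ge0$. If $m>0$, then $u\ge\xi-2n\eta\ge\xi/2$, so $\xi u\ge7n\eta$. Telescoping gives
$$\sum_{j=0}^n\ell_j=(u-\sigma)+\xi u-w_n-2n\eta\ge(m-4n\eta)+7n\eta-3n\eta=m.$$
Again $\partial_s\ge0$.

(b) Take $s=u-v$, $q=2s$ and $r=v$. The argument of $e_0$ is $-\sigma-(1-\tau)s$, and that of $e_1$ is $\xi(u-1)-2\eta$. The argument of $e_j$ is $-2\eta$ for $j\ge2$, and that of $e_*$ is $-\xi$. All are negative.

(c) Take optimal $q,r,s$ and their residuals, and let $d_j=\sum_{k=0}^j(e_k+e_*/\gamma_k)$. Increase $s$ by $e_*$, $q$ by $d_0$, and $w_j$ by $d_j$. The argument of each residual decreases by exactly that residual, so all new residuals vanish. By Cauchy–Schwarz,
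$$d_j^2\le\Big(\sum_ke_k+2e_*\Big)^2\le\Big(\sum_k\frac1{\gamma_k}+4\Big)2\Psi\le12\Psi.$$

(d) For optimal $q,r,s$,
$$e_0+e_1+\tau e_*\ge(1+\tau)(u-v)+\xi u+\frac sn-w_1-\sigma-2\eta-\tau\xi\ge u-v-w_1-4\xi.$$
By Cauchy–Schwarz, the square of the left side is at most $(\tau+1/n+\tau^2)\,2\Psi\le6\tau\Psi$. ∎

**Lemma 2.** *The instance satisfies Assumptions 1–3 with $\rho=27$, $D=23$ and $\kappa=1458n^2$. Its inner gap on $\mathcal Z$ is $H$.*

*Proof.* **Smoothness.** By (6), $H$ is half the squared distance from an affine function of $z$ to a closed convex cone. Let $\mathcal A$ be the linear part of that function. Then $H$ is convex and has an $\|\mathcal A\|^2$-Lipschitz gradient. Replacing the constant $u_0$ by $0$, we have
$$\begin{aligned}
\|\mathcal Az\|^2&=\omega\sum_i\Big[\big(u_{i-1}-(1+\tfrac1\tau)u_i\big)^2+\frac{u_{i-1}^2}\tau+n(\xi u_{i-1}-w^i_1)^2+n\sum_{j\ge2}(w^i_{j-1}-w^i_j)^2\Big]\\
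&\le\omega\Big(\frac9{\tau^2}+\frac1\tau+2n\xi^2\Big)T\|x\|^2+4\|y\|^2\le11\|z\|^2.
\end{aligned}$$
The last step uses $\omega T=\tau^2$ and $n\xi^2\tau^2\le\xi^2T/n\le1/2$. The first term of the same computation shows that $\nabla\phi$ is $9$-Lipschitz. So $\nabla g$ is $20$-Lipschitz and $g+\frac92\|x\|^2$ is convex.

**The value function.** For $x\in\mathcal X$, choose the hidden coordinates of $y^*$ by Lemma 1(b), and set the others to zero. Then $H(x,y^*)=0$ and $y^*\ge0$. Since $\sum_i(u_{i-1}-u_i)\le1$,
$$\|y^*\|^2\le\omega n^2\sum_i\big(\xi+3(u_{i-1}-u_i)\big)^2\le(T\xi+3)^2\le16.$$
Thus $y^*\in\mathcal Y$. As $H\ge0$, it follows that $g^*=-\phi$ on $\mathcal X$ and $h=H$ on $\mathcal Z$.

**Quadratic growth.** Given $(x,y)\in\mathcal Z$, Lemma 1(c) yields $y'\ge y$ with $H(x,y')=0$ and $\|y'-y\|^2\le12n^2H(x,y)$. If $\|y'\|\le16$, then $y'\in\mathcal S_x$.

Otherwise, move $y'$ toward $y^*$ by the fraction $(\|y'\|-16)/(\|y'\|-4)$. The resulting point lies in $\mathcal Y$, and hence in $\mathcal S_x$ by convexity of $H$. The length of the move is at most $2(\|y'\|-16)\le2\|y'-y\|$. In both cases $\operatorname{dist}^2(y,\mathcal S_x)\le108n^2H(x,y)$, which is Assumption 3 with the stated constants. ∎

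**Lemma 3.** *List $w^1_1,\dots,w^1_n,u_1,\dots,w^T_1,\dots,w^T_n,u_T$ as $\chi_1,\dots,\chi_K$, where $K=(n+1)T$. Let $g_k$ be obtained from the formula for $g$ by replacing $\chi_{k+1},\dots,\chi_K$ with zero. If $|\chi_j(z)|\le\eta$ for all $j\ge k$, then $g(z)=g_k(z)$.*

*Proof.* We show that $g$ does not depend on $\chi_{k+1},\dots,\chi_K$ in the stated region. Let $\chi_k$ be one of $w^i_1,\dots,w^i_n,u_i$. Links before $i$ involve no coordinate after $\chi_k$.

In a link after $i$, all arguments have absolute value at most $\eta$. By Lemma 1(a), its contribution to $g$ is $\omega P$. This is zero, because $q=0$ makes every $\ell_j$ nonpositive.

If $\chi_k=u_i$, then link $i$ involves no later coordinate. If $\chi_k=w^i_j$, then Lemma 1(a) shows that link $i$ contributes $\omega P(u_{i-1},w^i)$. Here $\ell_{j+1},\dots,\ell_n\le0$, so the contribution depends only on $u_{i-1},w^i_1,\dots,w^i_j$. ∎

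### B.2 Proof of Theorem 1

Rescale the variables by $D=23$ and the functions by $\rho D^2=14283$ to obtain $\rho=D=1$. Up to an additive constant, $f$ then has the stated form. We argue before rescaling, so the accuracy is $14283\epsilon$, the relaxation is $14283\delta$, and queries have norm at most $23B$.

**Parameters.** Let $\bar\epsilon=10^6\epsilon$ and
$$n=\big\lfloor\min\{\sqrt{\kappa/1458},\,1/\bar\epsilon\}\big\rfloor,\qquad T=\big\lfloor\min\{\bar\epsilon^{-1/2},\,(n\bar\epsilon)^{-2/3}\}\big\rfloor.$$
For suitable $c$ and $\kappa_0$ we have $n\ge2$ and $T\ge1$. Lemma 2 gives Assumptions 1–3. Moreover,
$$\frac\tau{T^2}=\min\Big\{\frac1{T^2},\frac1{nT^{3/2}}\Big\}\ge\bar\epsilon,\qquad nT\ge\tfrac12\min\{n\bar\epsilon^{-1/2},\,n^{1/3}\bar\epsilon^{-2/3}\}=\Omega(\mathsf C(\kappa,\epsilon)).$$

Take $M=\lceil10K^2nT(23B)^2/\eta^2\rceil$, which is polynomial in $B/\epsilon$. So is $V$: we have $\|\nabla W\|^2=TM/(\omega n)$, and the smooth nonnegative functions $H$ and $\phi$ each vanish somewhere on $\mathcal Z$. If $\kappa=\infty$, then $n\bar\epsilon\ge1/2$ and $T=1$. This gives the last assertion of the theorem.

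**Solutions have large $u_T$.** By Lemma 1(b), the point with all $u_i=1$, all $w^i_j=\xi$, and all other coordinates zero is feasible. It has $W=1/32$. Since $\frac{27}2\|z\|^2\le3470$ on $\mathcal Z$, every solution satisfies
$$10^5W\le3470+10^5/32+1,$$
and hence $W\le1/8$. Every solution also satisfies $H\le28566\epsilon<\tau/(24T^2)$.

Sum Lemma 1(d) over the links. Using $\sum_iw^i_1\le W$ and Cauchy–Schwarz, we get
$$1-u_T\le W+4T\xi+\sqrt{6T^2H/\tau}<\tfrac18+\tfrac18+\tfrac12. \tag{7}$$
Thus every solution has $\chi_K=u_T>1/4$.

**Algorithms do not find $u_T$.** Choose the hidden data uniformly at random. They consist of independent uniform indices $I_1,\dots,I_K$, where $I_j$ selects $\chi_j$ among $M$ coordinates. For $\chi_j=u_i$, these coordinates are the children of $\pi_{i-1}$, with $\pi_0$ the root. The function $g_k$ depends only on $I_1,\dots,I_k$.

Consider an algorithm with $K-1$ queries $z^1,\dots,z^{K-1}$ and output $z^K$. Simulate it by answering query $k$ with $g_k$ in place of $g$. Then $z^k$ depends only on the random seed and $I_1,\dots,I_{k-1}$.

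Let $j\ge k$, and condition on the seed and $I_1,\dots,I_{j-1}$. Then $\chi_j(z^k)$ is a uniformly chosen one of $M$ coordinates of $z^k$, multiplied by $\sqrt T$ or $1/\sqrt{\omega n}$. Both factors are at most $\sqrt{nT}$. Markov's inequality gives
$$\Pr\big(|\chi_j(z^k)|\ge\eta\big)\le\frac{nT(23B)^2}{M\eta^2}\le\frac1{10K^2}.$$

So with probability at least $9/10$, we have $|\chi_j(z^k)|<\eta$ for all $j\ge k$. On this event, Lemma 3 shows that $g=g_k$ in a neighborhood of each $z^k$. By induction the simulation coincides with the true run, and by (7) the output is not a solution.

Averaging over the hidden data gives one instance with success probability at most $1/10$. Finally, $K-1\ge nT=\Omega(\mathsf C(\kappa,\epsilon))$. ∎

## C Proof of Theorem 2

### C.1 Supporting Lemmas

We use the standard guarantee for accelerated projected gradient with feasible queries [17, Section 3.3]. For a convex function with an $L$-Lipschitz gradient on a closed convex set, $N$ steps give error at most $4LR^2/N^2$. Here $R$ is the initial distance to the set of minimizers.

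One step therefore brings the inner gap to at most $4$. Under Assumption 3, restarting every $\lceil4\sqrt\kappa\rceil$ steps halves it each time. Hence an accurate solve costs
$$N_*=O\big(\min\{\sqrt\kappa\log(1/\epsilon_0),\ 1/\epsilon_0\}\big)$$
queries.

**Lemma 4.** *The function $F$ is differentiable. For $z,z'\in\mathcal Z$ and $\hat y\in\mathcal Y$,*
$$F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle+\|z'-z\|^2,\qquad\|G(z,\hat y)-\nabla F(z)\|^2\le4h(x,\hat y).$$

*Proof.* Let $y^*\in\mathcal S_x$, so that $\langle\nabla_yg(x,y^*),y-y^*\rangle\ge0$ for all $y\in\mathcal Y$. For every $x'\in\mathbb R^p$,
$$\big|g^*(x')-g^*(x)-\langle\nabla_xg(x,y^*),x'-x\rangle\big|\le\tfrac12\|x'-x\|^2.$$
The upper bound follows from $g^*(x')\le g(x',y^*)$ and smoothness. The lower bound follows from convexity of $\bar g=g+\frac12\|x\|^2$ and the optimality condition. This proves differentiability, the identity $\nabla g^*(x)=\nabla_xg(x,y^*)$, and the first inequality.

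Since $\bar g$ is convex with a $2$-Lipschitz gradient on the whole space, co-coercivity [10, Theorem 2.1.5] gives
$$\|\nabla\bar g(x,\hat y)-\nabla\bar g(x,y^*)\|^2\le4\big(h(x,\hat y)-\langle\nabla_yg(x,y^*),\hat y-y^*\rangle\big)\le4h(x,\hat y).$$
The second inequality follows by taking the $x$-component. ∎

**Lemma 5 (warm starts).** *Let $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$ be compact and convex, with $\operatorname{diam}\mathcal Y'\le\theta$. Suppose $\min_{y\in\mathcal Y'}h(x,y)\le\Delta$ for all $x\in\mathcal X'$. Let $(x^0,y^0)\in\mathcal X'\times\mathcal Y'$ satisfy $h(x^0,y^0)\le\Delta$, and let*
$$x^{k+1}=(1-\beta)x^k+\beta v^k,\qquad v^k\in\mathcal X',$$
*where $v^k$ may be chosen adaptively. Then points $y^k\in\mathcal Y'$ with $h(x^k,y^k)\le2\Delta$ can be computed online for $k\le J$, using*
$$O\big(J+J\beta\theta L^{3/2}\Delta^{-1/2}\big)$$
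*queries in total, where $L=1+\lfloor\log_2J\rfloor$.*

*Proof.* Let $l(k)$ be the largest power of two dividing $k$, and put $k'=k-l(k)$. Then $x^k=(1-\mu)x^{k'}+\mu v$ for some $v\in\mathcal X'$, where
$$\mu=1-(1-\beta)^{l(k)}\le\beta\,l(k).$$
Obtain $y^k$ by minimizing $g(x^k,\cdot)$ to accuracy $\Delta/L$ over $(1-\mu)y^{k'}+\mu\mathcal Y'$, which is a subset of $\mathcal Y'$. Joint convexity of $h$ gives
$$h(x^k,y^k)\le(1-\mu)h(x^{k'},y^{k'})+\mu\Delta+\Delta/L.$$
Let $s(k)\le L$ be the number of ones in the binary expansion of $k$. Since $s(k')=s(k)-1$, induction gives $h(x^k,y^k)\le(1+s(k)/L)\Delta\le2\Delta$.

The search set has diameter at most $\beta\theta\,l(k)$, so step $k$ costs $O(1+\beta\theta\,l(k)\sqrt{L/\Delta})$ queries. Each of the $L$ possible values of $l(k)$ contributes at most $J$ to $\sum_{k\le J}l(k)$. Summing proves the bound. ∎

**Lemma 6.** *Let $1\le T\le\lceil\epsilon_0^{-1/2}\rceil$ and $\epsilon_0\le1/2$. Each stage of Algorithm 1 executes step 2 at most $J=O(\beta^{-1}\log(V/\epsilon_0))$ times, and $F(z_T)-\min_{\mathcal Z}F\le22\epsilon_0$.*

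*Proof.* The objective in (5) is $1$-strongly concave in $v$ and vanishes at $v=w$. If $v$ is its maximizer, then
$$\Gamma_t(w,G)\ge\tfrac12\|v-w\|^2. \tag{8}$$
For another vector $G'$, put $E=a_t\|G'-G\|$. Strong concavity and (8) give
$$\Gamma_t(w,G')\le\Gamma_t(w,G)+E\|w-v\|+\tfrac12E^2\le2\Gamma_t(w,G)+E^2. \tag{9}$$

**Length of a stage.** Let
$$\Phi(w)=A_tF\big((1-\theta_t)z_{t-1}+\theta_tw\big)+\tfrac12\|w-b_{t-1}\|^2.$$
Suppose step 3 updates $w$ to $w^+$, so that $\hat\Gamma:=\Gamma_t(w,\hat G)>8a_t^2\zeta^2$. Since $A_t\theta_t^2\le2a$, Lemma 4 shows that $\Phi$ satisfies the descent inequality with constant $1/\beta$. Together with (8), this gives
$$\Phi(w^+)\le\Phi(w)-\beta\hat\Gamma+\beta a_t\zeta\sqrt{2\hat\Gamma}\le\Phi(w)-\beta\hat\Gamma/2.$$
By convexity of $F$ and (9),
$$\Phi(w)-\min_{\mathcal Z}\Phi\le\Gamma_t(w,\nabla F(z))\le3\hat\Gamma.$$
Each update therefore multiplies the error in $\Phi$ by at most $1-\beta/6$. An update can occur only while this error exceeds $4\beta a_t^2\zeta^2$. The initial error is at most $A_tV+1/2$. Since $1/4\le a\le1/\epsilon_0$ and $\zeta\ge\epsilon_0$, the bound on $J$ follows.

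**Accuracy.** Let $w$ be the final value in stage $t$. By Lemma 4, $\|\bar G_t-\nabla F(z_t)\|\le\epsilon_0\le\zeta$. The stopping rule and (9) give
$$\Gamma_t(w,\bar G_t)\le20a_t^2\zeta^2\le20a_t\epsilon_0.$$
Let $z^*$ minimize $F$ on $\mathcal Z$. We use, in order, convexity with $A_tz_t=A_{t-1}z_{t-1}+a_tw$, then $D=1$, then strong concavity in (5):
$$\begin{aligned}
A_tF(z_t)-A_{t-1}F(z_{t-1})-a_tF(z^*)&\le a_t\langle\nabla F(z_t),w-z^*\rangle\\
&\le a_t\langle\bar G_t,w-z^*\rangle+a_t\epsilon_0\\
&\le21a_t\epsilon_0+\tfrac12\|z^*-b_{t-1}\|^2-\tfrac12\|z^*-b_t\|^2.
\end{aligned}$$
Sum over $t$ and use $2A_T\ge aT^2=1/\epsilon_0$. ∎

### C.2 Proof of Theorem 2

Set $\epsilon_0=\epsilon/880$, so that Algorithm 1 minimizes $F$ to accuracy $\epsilon/40$.

**Cost for one $\lambda$.** If $\kappa<\epsilon_0^{-1/2}$, take $T=\lceil\epsilon_0^{-1/2}\rceil$ and use an accurate solve in step 2. Then $\beta\ge1/5$, so the cost is
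$$\tilde O(\epsilon^{-1/2}N_*)=\tilde O(\kappa^{1/2}\epsilon^{-1/2}). \tag{10}$$

Otherwise, apply Lemma 5 in stage $t$, starting from $(x_{t-1},\bar y_{t-1})$, with
$$\mathcal X'=(1-\theta_t)x_{t-1}+\theta_t\mathcal X,\qquad\mathcal Y'=(1-\theta_t)\bar y_{t-1}+\theta_t\mathcal Y,\qquad\Delta=\zeta^2/8.$$
Its hypotheses hold because $h$ is convex and $h(x_{t-1},\bar y_{t-1})\le\Delta$. By Lemma 4, the resulting gradient estimates have error at most $\zeta$. Since $J\beta=\tilde O(1)$, stage $t$ costs $\tilde O(N_*+a+\theta_t/\zeta)$. Summing over the stages gives
$$\tilde O\Big(TN_*+\frac1{\epsilon_0\sqrt T}\Big).$$

If $\epsilon_0^{-1/2}\le\kappa\le\epsilon_0^{-2}$, take $T=\lceil(\kappa\epsilon_0^2)^{-1/3}\rceil$ to obtain $\tilde O(\kappa^{1/6}\epsilon^{-2/3})$. If $\kappa>\epsilon_0^{-2}$, take $T=1$ to obtain $\tilde O(1/\epsilon)$. In each case $T\le\lceil\epsilon_0^{-1/2}\rceil$ and the cost is $\tilde O(\mathsf C(\kappa,\epsilon))$.

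**Bisection.** Since $0\le h\le V$, we may assume $\delta\le V$. Let $z(\lambda)$ be the output of Algorithm 1. Its last accurate solve gives a number $r(\lambda)$ within $\epsilon/40$ of $h(z(\lambda))-\delta$. Comparing with an optimizer of (3) yields
$$(1-\lambda)\big(f(z(\lambda))-f^*\big)+\lambda r(\lambda)\le\epsilon/20. \tag{11}$$
In particular $r(1)\le\epsilon/2$. If $r(0)\le\epsilon/2$, then $z(0)$ is an $\epsilon$-solution. Otherwise, $O(\log(V/\epsilon))$ bisection steps find $\lambda<\lambda'$ with
$$r(\lambda)>\epsilon/2\ge r(\lambda'),\qquad\lambda'-\lambda\le\epsilon/(60V).$$

We have $|f-f^*|\le V$ and $|r|\le2V$. So (11) also holds for $z(\lambda')$ and $r(\lambda')$, with the weight $\lambda$ and right side $\epsilon/10$. Choose the convex combination of $r(\lambda)$ and $r(\lambda')$ that equals $\epsilon/2$, and let $z$ be the same combination of $z(\lambda)$ and $z(\lambda')$. Convexity gives $h(z)-\delta\le\epsilon$ and
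$$(1-\lambda)(f(z)-f^*)\le\frac\epsilon{10}-\frac{\lambda\epsilon}2\le(1-\lambda)\frac\epsilon{10}.$$
Since $\lambda<1$, the point $z$ is an $\epsilon$-solution. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

Suppose first that $\alpha\ge\epsilon^2$. By Proposition 1, there is a fixed $\bar y$ with $\tilde h(z)=g(z)-\tilde g(x,\bar y)-\delta$ on $\mathcal Z$. This function has a $2$-Lipschitz gradient.

At any $x_0\in\mathcal X$, minimize the $\alpha$-strongly convex function $\tilde g(x_0,\cdot)$ to accuracy $\alpha\epsilon_0^2/8$. This takes $\tilde O(\alpha^{-1/2})$ queries and gives $\hat y$ with $\|\hat y-\bar y\|\le\epsilon_0/2$. For every $x\in\mathcal X$, smoothness gives
$$\|\nabla_xg(x,\hat y)-\nabla_xg(x,\bar y)\|\le\epsilon_0/2.$$
Integrating from $x_0$ to $x$ then gives $0\le\tilde g(x,\hat y)-\tilde g(x,\bar y)\le\epsilon_0$.

Values and gradients of $\tilde h$ are now available to accuracy $\epsilon_0$ with two queries. Lemma 6 and the bisection apply with $\tilde h$ in place of $h-\delta$ and $V+2$ in place of $V$. By (10) with $N_*=O(1)$, they cost $\tilde O(\epsilon^{-1/2})$, which is $\tilde O(\alpha^{-1/2})$.

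Now suppose $\alpha<\epsilon^2$. The inner function $\tilde g$ satisfies Assumption 1 with $\rho=2$, and its gap $\tilde h+\delta+\frac\alpha2\|y\|^2$ is convex. Apply Theorem 2 to it with $\kappa=\infty$, relaxation $\delta+\alpha/2$ and accuracy $\epsilon/2$. Since $\|y\|\le1$ on $\mathcal Y$, this feasible set contains that of (2). The output also has $\tilde h\le(\alpha+\epsilon)/2\le\epsilon$. It is therefore an $\epsilon$-solution, found with $\tilde O(1/\epsilon)$ queries.

### D.2 Lower Bound

Use the instance of Section 3.1 with $T=1$ and
$$n=\big\lfloor\min\{(1053\alpha)^{-1/2},\ 1/\bar\epsilon\}\big\rfloor,$$
where $\bar\epsilon$ and $M$ are as in Appendix B.2. For small $c$ we have $n\ge2$. Here $\tau=1/n$, and the hidden coordinates of $y$ equal $w_j/\sqrt n$. Before rescaling, the regularization parameter is $\alpha_1=27\alpha\le1/(39n^2)$.

We make two changes. First, fix $I(1,1)=1$, and let $y^c\in\mathcal Y$ have $w_1=3$ and all other coordinates zero. Translate $y^c$ to the origin. In the original coordinates, the regularizer becomes $\frac{\alpha_1}2\|y-y^c\|^2$. Second, add to $g$ the function
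$$Q(y)=\frac1{2n}\sum_{j=2}^n[\nu_j]_+^2,\qquad\nu_2=5-w_2,\qquad\nu_j=\big(1+\tfrac1n\big)w_{j-1}-w_j-3\eta\quad(j\ge3).$$
It is convex with a $7$-Lipschitz gradient, so Assumption 1 still holds with $\rho=27$.

**Convexity of $\tilde h$.** Let $\bar y$ minimize $Q+\frac{\alpha_1}2\|y-y^c\|^2$ over the whole space. Denote its hidden coordinates by $\bar w$ and the minimum value by $Q_*$. Then $\bar w_1=3$, and the non-hidden coordinates of $\bar y$ vanish.

The values $w_j^\circ=5(1+1/n)^{j-2}\le14$, for $j\ge2$, make $Q$ vanish. Comparing with them gives
$$Q_*\le98\alpha_1,\qquad\|\bar y-y^c\|\le14,\qquad\sum_{j\ge2}|\bar w_j|\le14n.$$
With $\nu_{n+1}=0$, stationarity at $\bar y$ reads
$$[\nu_j]_+=(1+1/n)[\nu_{j+1}]_++\alpha_1\bar w_j\qquad(2\le j\le n).$$
Hence $[\nu_j]_+\le39n\alpha_1\le1/n$. This gives $\bar w_2\ge4$ and, inductively, $\bar w_j\ge\bar w_{j-1}+1/n$. Since also $\|\bar y\|^2\le196+9/n$, we have $\bar y\in\mathcal Y$.

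For every $v\in[0,1]$, the choice $(q,r,s)=(2,0,1)$ in (4) now shows that $\Psi(1,v,\bar w)=0$. As $H\ge0$, the point $\bar y$ solves the regularized inner problem at every $x\in\mathcal X$. Consequently
$$\tilde h=H+Q-Q_*-14283\delta,$$
which is convex.

**Hardness.** Consider the point with $u_1=1$, $w_1=\xi$, $w_j=w_j^\circ$ for $j\ge2$, and all other coordinates zero. It lies in $\mathcal Z$ and has $Q=0$ and $W=1/32$. Taking $(q,r,s)=(0,1,0)$ shows that $H=0$ there, so it is feasible.

As in Appendix B.2, every solution therefore has $W\le1/8$. It also has
$$H\le28566\epsilon+98\alpha_1\le31212\epsilon<\frac1{24n}.$$
Inequality (7) gives $u_1>1/4$.

Finally, if $k\ge2$ and $|w_j|\le\eta$ for all $j\ge k$, then $\nu_j<0$ for all $j>k$. So Lemma 3 remains valid for $g+Q$ when $k\ge2$. Apply the simulation of Appendix B.2 to the $n$ hidden coordinates $w_2,\dots,w_n,u_1$. It shows that, on some instance, $n-1$ queries succeed with probability at most $1/10$. Since $n=\Omega(\min\{\alpha^{-1/2},\epsilon^{-1}\})$, the theorem follows. ∎
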